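# Principal angles of sample covariance matrices with multiple bulk components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the principal angles between a sample eigenspace and the corresponding population eigenspace, when the dimension is comparable to the sample size and the eigenspace has arbitrary dimension. For a union of bulk components, we obtain the limiting law of the angles from a new self-consistent equation and show that no angle leaves its support. This gives the exact operator norm error of principal component analysis for a general population spectrum and non-Gaussian data. For consecutive components, the largest angle stays below $\pi/2$ as long as the adjacent gaps of the sample spectrum are open. For Gaussian data it tends to $\pi/2$ otherwise. For a spike of arbitrary multiplicity we solve the problem in closed form.

## 1. Introduction

Principal component analysis (PCA) estimates an eigenspace of a $p\times p$ covariance matrix $\Sigma$ by the corresponding eigenspace of the sample covariance matrix
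$$\mathcal Q=\Sigma^{1/2}XX^{\mathrm T}\Sigma^{1/2}.$$
Here $X$ is $p\times n$ with independent centered entries of variance $1/n$. For an index set $J$, let $P_J$ and $\widehat P_J$ project onto the population and sample eigenvectors with indices in $J$. The error of PCA is described by the *principal angles* between the two ranges. The largest one satisfies $\sin\theta_{\max}=\|\widehat P_J-P_J\|$. It equals $\pi/2$ when some population direction is orthogonal to the whole estimate.

When $p\asymp n$ and $J$ consists of finitely many spikes, the angles are well understood [Pa, BGN, BKYY]; see [SR] for a recent treatment. A spike can be estimated exactly when it produces an outlier, which is the transition of [BBP]. Ding [Di] proved such results for spikes attached to a general spectrum with several bulk components.

These works do not cover the eigenspaces of the bulk components themselves, whose dimensions are proportional to $n$. The eigenvalues of a component are described by the exact separation theorem of Bai and Silverstein [BS]. For the eigenvectors, mean squared overlaps are known [Me1, LP, LMG], and they give the average of $\cos^2\theta_i$. A related chordal distance is studied in [CY]. Perturbation bounds [DK, KL, JW] control $\theta_{\max}$ up to constants, and [AB] computes the angles perturbatively for weak noise. To our knowledge, the literature determines neither the law of the angles nor the limit of $\theta_{\max}$ outside these regimes.

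The difficulty is that the moments of $P_J\widehat P_JP_J$ are arbitrarily long alternating products of functions of $\Sigma$ and of $\mathcal Q$. The Marchenko–Pastur equation treats one factor of each kind. Our contributions are as follows.

(i) We find a closed equation for the spectrum of $d(\Sigma)^{1/2}g(\mathcal Q)d(\Sigma)^{1/2}$ for general functions $d$ and $g$ (Theorem 3.1). Its unknown is one scalar analytic function. It yields the law of all principal angles and the limit of $\|\widehat P_J-P_J\|$ (Theorem 3.2). The edge and bulk regularity conditions of [KY, Di] are not needed.

(ii) We show that this limit is strictly less than one for every block of consecutive bulk components, including interior ones. For Gaussian data it equals one as soon as an adjacent gap closes (Theorem 3.3).

(iii) When $\Sigma$ has two distinct eigenvalues, with any multiplicities, we give closed formulas (Theorem 3.4). The limit of $\cos^2\theta_{\max}$ is the relative length of the longest horizontal chord in the graph of the function $f$ of [KY, Di].

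We work at first order and do not obtain rates of convergence.

Section 2 introduces the model. Section 3 states the results and gives examples, and Section 4 discusses applications. Section 5 collects the tools, and Sections 6–8 contain the proofs.

## 2. Deformed Marchenko–Pastur law and definition of the model

### 2.1. Deformed Marchenko–Pastur law

Let $\nu$ be a finite measure of mass $\gamma$ with compact support in $(0,\infty)$. Put
$$\psi(w)=w+\int\frac{w\sigma}{w-\sigma}\,\nu(d\sigma),\qquad F(w)=\int\frac{\sigma^2}{|w-\sigma|^2}\,\nu(d\sigma).$$
The function used in [KY, Di] is $f(x)=\psi(-1/x)$. Direct computation gives
$$\frac{\psi(w)-\psi(w')}{w-w'}=1-\int\frac{\sigma^2\,\nu(d\sigma)}{(w-\sigma)(w'-\sigma)},\qquad \operatorname{Im}\psi(w)=(1-F(w))\operatorname{Im}w. \tag{2.1}$$
The integral has modulus at most $\sqrt{F(w)F(w')}$.

For $z\in\mathbb C^+$ there is a unique $w(z)\in\mathbb C^+$ with $\psi(w(z))=z$. The function $m=-1/w$ is the Stieltjes transform of a probability measure $\rho$, the deformed Marchenko–Pastur law.

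**Lemma 2.1.**

(a) The function $w$ extends continuously and without zeros to $(0,\infty)$, where $\rho$ has density $\operatorname{Im}w/(\pi|w|^2)$.

(b) A real $y\ne0$ lies outside $\operatorname{supp}\rho$ if and only if $y=\psi(w)$ for a real $w\notin\operatorname{supp}\nu$ with $F(w)<1$. In that case $w=w(y)$.

(c) For $y>0$ we have $\psi(w(y))=y$ and $F(w(y))\le1$, with equality if $w(y)\notin\mathbb R$.

(d) If $y>0$ and $w(y)$ is real, then $\rho((y,\infty))$ equals $\nu((w(y),\infty))$ if $w(y)>0$, and equals $1$ if $w(y)<0$.

*Proof.* Parts (a) and (b) are in [SC]. By (2.1), the functions $\sigma/(w(z)-\sigma)$ lie in the unit ball of $L^2(\nu)$. Fatou's lemma gives $F(w(y))\le1$, so $\nu$ has no atom at $w(y)$. These functions therefore converge weakly as $z\to y$, and (c) follows. For (d), take imaginary parts in
$$\int\log(z-x)\,\rho(dx)=\log w+\int\big(\log(w-\sigma)-\log w\big)\,\nu(d\sigma)+\frac zw-1,\qquad w=w(z).$$
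This identity holds because both sides have derivative $1/w$ and their difference vanishes at infinity. ∎

### 2.2. Definition of the model and assumptions

Let $\sigma_1\ge\dots\ge\sigma_p$ and $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$ and $\mathcal Q$. Eigenvectors of a repeated sample eigenvalue are chosen uniformly at random. Unless stated otherwise,
$$\nu=\frac1n\sum_{i=1}^p\delta_{\sigma_i},\qquad\gamma=\frac pn.$$

**Assumption 2.2.** For a fixed $\tau>0$, both $\gamma$ and all $\sigma_i$ lie in $[\tau,\tau^{-1}]$. The entries of $X$ are real and independent, with $\mathbb Ex_{ij}=0$, $\mathbb Ex_{ij}^2=1/n$ and $\mathbb E|\sqrt n\,x_{ij}|^5\le\tau^{-1}$.

All objects except $\tau$ may depend on $n$. "With high probability" means with probability tending to one, and $d_{\mathrm H}$ is the Hausdorff distance.

For $\emptyset\ne J\subsetneq\{1,\dots,p\}$, the numbers $\cos^2\theta_i$ are the $|J|$ eigenvalues of $P_J\widehat P_JP_J$ on the range of $P_J$. We call $e\in\{1,\dots,p-1\}$ an *end* of $J$ if exactly one of $e,e+1$ belongs to $J$. When $\sigma_e>\sigma_{e+1}$, define
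$$\delta_e=1-\min_{\sigma_{e+1}<w<\sigma_e}\ \frac1n\sum_{i=1}^p\frac{\sigma_i^2}{(\sigma_i-w)^2}.$$
By Lemma 2.1, $\delta_e>0$ means that $\rho$ has a gap with mass $e/n$ to its right.

Choose real points $w_1>\dots>w_{2q-1}>0>w_{2q}$ with
$$F(w_i)<1\ \text{ for all }i,\qquad\psi(w_{2q})<0,\qquad\operatorname{spec}\Sigma\subset\bigcup_{s=1}^q(w_{2s},w_{2s-1}).$$
This is always possible with $q=1$. Let $\mathbb D_s$ be the closed disc with diameter $[w_{2s},w_{2s-1}]$. We call these discs *admissible*, and write $\mathbb D$ for their union.

Let $\mathcal A$ be the Banach algebra of continuous functions on $\mathbb D$ that are analytic inside. Given $d\in\mathcal A$, we define for each $u\in\mathcal A$ a bounded operator on $\mathcal A$:
$$(\mathcal L_u\varphi)(a)=a\varphi(a)+\int\frac{a\sigma}{a-\sigma}\Big[\varphi(a)-\varphi(\sigma)-u(a)\big(d(a)-d(\sigma)\big)\varphi(\sigma)\Big]\nu(d\sigma). \tag{2.2}$$

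**Lemma 2.3.** On $\partial\mathbb D_s$, the maximum of $F$ is attained at a real point. The curves $\psi(\partial\mathbb D_s)$ bound disjoint closed Jordan domains $\mathbb G_s$. Their union $\mathbb G$ contains the spectrum of $\mathcal L_0$, and its interior contains $\operatorname{supp}\rho\cup\{0\}$.

*Proof.* On a circle with real center, $|w-\sigma|^2$ is affine in $\operatorname{Re}w$. Hence $F$ is convex in $\operatorname{Re}w$ there, which proves the first claim.

Since $F$ is subharmonic and vanishes at infinity, $F<1$ off the interior of $\mathbb D$. By (2.1), $\psi$ is injective on that set and maps only real points to real points. It therefore maps $\mathbb C\setminus\mathbb D$ onto $\mathbb C\setminus\mathbb G$, and Lemma 2.1(b) locates $\operatorname{supp}\rho$. For real $w$,
$$\frac{\psi(w)}w=1-F(w)+w\int\frac{\sigma\,\nu(d\sigma)}{(w-\sigma)^2}.$$
So $\psi(w_{2q-1})>0$, and $0$ is interior to $\mathbb G_q$.

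Let $z\notin\mathbb G$, and let $l$ be the number of atoms of $\nu$. The equation $(z-\mathcal L_0)\varphi=h$ reads
$$(z-\psi(a))\varphi(a)+a\Phi(a)=h(a),\qquad\Phi(a)=\int\frac{\sigma\varphi(\sigma)}{a-\sigma}\,\nu(d\sigma).$$
The function $z-\psi$ has exactly $l$ zeros in $\mathbb D$, all interior and nonzero. Consider the $l$-dimensional space of rational functions $\Phi$ that vanish at infinity and have at most simple poles, located at the atoms. By Hermite interpolation, exactly one of them makes $h-a\Phi$ vanish at these zeros, with multiplicity. Then $\varphi=(h-a\Phi)/(z-\psi)$ lies in $\mathcal A$, and comparing residues shows that $\Phi$ has the required form. Thus $z-\mathcal L_0$ is bijective. ∎

If $g$ is analytic near $\mathbb G$ and $u$ is small, the holomorphic functional calculus therefore defines $g(\mathcal L_u)$.

## 3. Main results and examples

### 3.1. Main results

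We begin with the self-consistent equation.

**Theorem 3.1.** *Suppose Assumption 2.2 holds, and fix admissible discs. Let $d\in\mathcal A$ satisfy $0\le d(\sigma_j)\le\tau^{-1}$ for all $j$, and suppose $J=\{j:d(\sigma_j)>0\}$ is nonempty. Let $g:\mathbb R\to\mathbb R$ have supremum norm and Lipschitz constant at most $\tau^{-1}$. Suppose its restriction to $\mathbb G\cap\mathbb R$ extends analytically to a neighborhood of $\mathbb G$.*

*(i) For large $|\zeta|$, the equation*
$$\zeta\,u=g(\mathcal L_u)\,(1+d\,u) \tag{3.1}$$
*has a unique solution $u_\zeta$ near $0\in\mathcal A$. There is a unique compactly supported probability measure $\mu$ on $\mathbb R$ such that*
$$\int\frac{x}{\zeta-x}\,\mu(dx)=\frac1{|J|}\sum_{j\in J}d(\sigma_j)\,u_\zeta(\sigma_j). \tag{3.2}$$

*(ii) Let $H$ be the restriction of $d(\Sigma)^{1/2}g(\mathcal Q)d(\Sigma)^{1/2}$ to the range of $P_J$. Then $d_{\mathrm H}(\operatorname{spec}H,\operatorname{supp}\mu)\to0$ in probability. If $|J|\ge\tau n$, the Lévy distance between $\mu$ and the empirical spectral distribution of $H$ also tends to zero in probability.*

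Expanding (3.1) in powers of $1/\zeta$ gives the moments of $\mu$ recursively. Since $(z-\mathcal L_0)^{-1}1=w/(z(w-a))$ for $z=\psi(w)$, the first step is
$$\big(g(\mathcal L_0)1\big)(a)=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}g(\psi(w))\,\frac{w\psi'(w)}{\psi(w)}\,\frac{dw}{w-a}. \tag{3.3}$$
This is the mean overlap formula of [Me1, LP].

Now let $J$ be an index set with $\delta_e>0$ at every end. Choose admissible discs that separate $\{\sigma_j\}_{j\in J}$ from the other eigenvalues. Let $d$ and $g$ equal $1$ on the sets $\mathbb D_s$ and $\mathbb G_s$ belonging to $J$, and $0$ on the others. Then $g(\mathcal L_u)$ is a Riesz projection. We denote the resulting measure by $\mu_J$. The proof shows that it does not depend on the choice of discs.

**Theorem 3.2.** *Suppose Assumption 2.2 holds, and that $\sigma_e-\sigma_{e+1}\ge\tau$ and $\delta_e\ge\tau$ at every end of $J$. Then $d_{\mathrm H}(\{\cos^2\theta_i\},\operatorname{supp}\mu_J)\to0$ in probability. In particular,*
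$$\|\widehat P_J-P_J\|^2=1-\min\operatorname{supp}\mu_J+o_{\mathbb P}(1).$$
*If $|J|\ge\tau n$, the Lévy distance between $\mu_J$ and the empirical law of the $\cos^2\theta_i$ tends to zero in probability.*

The support of $\mu_J$ could conceivably reach $0$ while the sample gaps are still open. The next result excludes this and treats the remaining regime.

**Theorem 3.3.** *Suppose Assumption 2.2 holds, and that $\sigma_e-\sigma_{e+1}\ge\tau$ at every end of $J$.*

*(i) If $J$ consists of consecutive indices and $\delta_e\ge\tau$ at its ends, then $\operatorname{supp}\mu_J\subset[c,1]$ for some $c=c(\tau)>0$.*

*(ii) If $X$ is Gaussian and $J$ has an end $e\le(1-\tau)n$ with $\limsup_n\delta_e\le0$, then $\|\widehat P_J-P_J\|\to1$ in probability.*

Finally, suppose that $\Sigma$ has two eigenvalues $\sigma_+>\sigma_-$, with multiplicities $k$ and $p-k$. Then
$$f(x)=-\frac1x+\frac{k/n}{x+\sigma_+^{-1}}+\frac{(p-k)/n}{x+\sigma_-^{-1}}.$$
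The interval $(-\sigma_-^{-1},-\sigma_+^{-1})$ has length $\beta=\sigma_-^{-1}-\sigma_+^{-1}$. If $\delta_k>0$, then $f$ has an increasing branch in this interval, whose image is the gap $(E_-,E_+)$ of $\rho$. For $z$ in the gap, the equation $f(x)=z$ has three roots $x_-(z)<m(z)<x_+(z)$ in the interval. Define the relative chord length
$$L(z)=\frac{x_+(z)-x_-(z)}\beta.$$
It extends analytically to the strip $E_-<\operatorname{Re}z<E_+$ (see Section 8).

**Theorem 3.4.** *In this model, suppose Assumption 2.2 holds, $\sigma_+-\sigma_-\ge\tau$ and $\delta_k\ge\tau$. Let $J=\{1,\dots,k\}$, where $1\le k<p$ is arbitrary. Then*
$$\cos^2\theta_{\max}=\sup_{E_-<z<E_+}L(z)+o_{\mathbb P}(1), \tag{3.4}$$
$$\sin^2\theta_{\max}=\min_{\lambda_{k+1}<z<\lambda_k}\ \frac1{n\beta}\sum_{i=1}^p\frac1{|\lambda_i-z|}+o_{\mathbb P}(1). \tag{3.5}$$
*Moreover, for every fixed integer $r\ge1$ and $z_0=(E_-+E_+)/2$,*
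$$\frac1n\sum_{i=1}^k\sin^{2r}\theta_i=\frac{\beta}{2\pi(r+1)}\int_{\mathbb R}\big(1-L(z_0+\mathrm iy)\big)^{r+1}dy+o_{\mathbb P}(1). \tag{3.6}$$

We now indicate what the proofs take from earlier work. Strong convergence theorems [HT, BCSH, BH] reduce our questions to an operator on Fock space, and our task is to analyze that operator.

- Equation (3.1) uses Voiculescu's observation that conditional expectations intertwine free difference quotients [Vo].
- Theorem 3.3(i) combines Lehner's use of creation operators [Le] with the classical link between Wiener–Hopf factorization and complementary invariant subspaces [BGK].
- The integration by parts behind Theorem 3.3(ii) is related to Wahl's equivariant van Trees inequality [Wa].
- The variance profile in Section 8 appears, for complex matrices, in [BP]. We solve its Dyson equation by the factorization used for Chandrasekhar's $H$-equation [Ch].

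### 3.2. Examples

**Example 3.5 (Finitely many spikes).** If $|J|$ is bounded, removing the spikes changes $\nu$ by $O(1/n)$. After their removal, $\mathcal L_u=(1+du)\mathcal L_0(1+du)^{-1}$. By (3.3), equation (3.1) on the discs of $J$ becomes $\zeta u=(1+u)\,a\psi'(a)/\psi(a)$. Its measure has atoms at $\sigma_j\psi'(\sigma_j)/\psi(\sigma_j)$. These are the overlaps found in [Di].

**Example 3.6 (A spike of arbitrary multiplicity).** In the setting of Theorem 3.4, Hölder's inequality gives
$$\delta_k=1-\frac{\big(k^{1/3}\sigma_+^{2/3}+(p-k)^{1/3}\sigma_-^{2/3}\big)^3}{n(\sigma_+-\sigma_-)^2}.$$
Take $\sigma_-=1$ and $k/n\to0$. The longest chord then joins $-1/\sigma_+$ to $-1/(1+\gamma/(\sigma_+-1))$, and (3.4) becomes Paul's formula [Pa]:
$$\cos^2\theta_{\max}\approx\frac{1-\gamma/(\sigma_+-1)^2}{1+\gamma/(\sigma_+-1)}.$$
This vanishes linearly in $\delta_k$. If instead $k/p$ has a limit in $(0,1)$, then $f$ is locally cubic at the threshold. The limit of $\cos^2\theta_{\max}$ then vanishes like $\delta_k^{1/2}$.

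**Example 3.7 (Two variance clusters).** Let $n=2p$, $k=p/2$ and $\sigma_-=1$. The threshold is $\sigma_+\approx4.73$. For the value $\sigma_+=18$ used in [Di], the longest chord lies at height $z\approx4.45$ and joins $-0.932$ to $-0.095$. Hence $\cos^2\theta_{\max}\approx0.886$.

## 4. Some remarks on statistical applications

### 4.1. Sample size and estimation of the error

Consider Gaussian data and the leading $k$ components, under the assumptions of Theorem 3.3. Since $\delta_k=1-n_*/n$, the critical sample size is
$$n_*=\min_{\sigma_{k+1}<w<\sigma_k}\ \sum_{i=1}^p\frac{\sigma_i^2}{(\sigma_i-w)^2}.$$
If $n\ge(1+\varepsilon)n_*$, PCA retains a fixed fraction of every direction in the population subspace. If $n\le(1+o(1))n_*$, it asymptotically loses some direction entirely.

In the model with two clusters, the right side of (3.5) involves only the sample eigenvalues and $\beta$. When both multiplicities are proportional to $n$, consistent estimators of $\sigma_\pm$ are available [Me2]. The operator norm error of PCA can then be estimated from the sample eigenvalues alone.

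### 4.2. Principal component scores and shrinkage

Take $d(a)=a$ in Theorem 3.1, and let $g$ be the indicator of some bulk components. The nonzero spectrum of $H$ is then that of the out-of-sample covariance matrix of the corresponding scores. This extends the computation for a single outlier in [Di, Section 4.2].

Next take a polynomial $d$ with $d(\sigma_j)=1/\sigma_j$. Theorem 3.1 gives the spectrum of $\Sigma^{-1/2}g(\mathcal Q)\Sigma^{-1/2}$, and hence the relative operator norm loss of an analytic shrinkage estimator $g(\mathcal Q)$.

## 5. Preliminaries

### 5.1. The free model

Let $\ell_{ij}$ be the left creation operators on the full Fock space $\mathcal F$ over $\mathbb C^{pn}$, so that $\ell_{ij}^*\ell_{i'j'}=\delta_{ii'}\delta_{jj'}$. The operators $\ell_{ij}+\ell_{ij}^*$ form a free semicircular family. Put
$$\mathbf X=n^{-1/2}(\ell_{ij}+\ell_{ij}^*)_{ij},\qquad\mathbf Y=\Sigma^{1/2}\mathbf X,\qquad\mathbf Q=\mathbf Y\mathbf Y^*.$$
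Let $\mathsf E$ denote the entrywise vacuum expectation. We use three standard facts [AGZ, HT].

- The functional $\operatorname{Tr}\mathsf E$ is a faithful trace on matrices over the von Neumann algebra of the semicircular family.
- The law of $\mathbf Y^*\mathbf Y$ under $n^{-1}\operatorname{Tr}\mathsf E$ is $\rho$.
- Suppose $\mathbf T=A_0+\sum_\alpha A_\alpha\otimes s_\alpha$ is positive and invertible, with self-adjoint matrices $A_\alpha$ and free semicirculars $s_\alpha$. Then $G=\mathsf E\mathbf T^{-1}$ solves the Dyson equation $G^{-1}+\sum_\alpha A_\alpha GA_\alpha=A_0$.

Write $\mathbf Y=B+C^*$, where $B=n^{-1/2}\Sigma^{1/2}(\ell_{ij})_{ij}$ and $C^*=n^{-1/2}\Sigma^{1/2}(\ell^*_{ij})_{ij}$. For every scalar $p\times p$ matrix $b$,
$$B^*bB=n^{-1}\operatorname{Tr}(\Sigma b),\qquad C^*C=\Sigma. \tag{5.1}$$

### 5.2. Strong convergence

Let $T=A_0+\sum_\alpha\xi_\alpha A_\alpha$ be self-adjoint of size $N$, with independent centered $\xi_\alpha$ of variance one and $\|\xi_\alpha A_\alpha\|\le R$. Let $\mathbf T$ be obtained by replacing the $\xi_\alpha$ by free semicirculars. Put $s^2=\|\sum_\alpha A_\alpha^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $T$. With probability at least $1-(N+1)e^{-t}$,
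$$d_{\mathrm H}(\operatorname{spec}T,\operatorname{spec}\mathbf T)\lesssim(vs)^{1/2}(\log N)^{3/4}+vt^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt. \tag{5.2}$$
For Gaussian $\xi_\alpha$ this holds without the terms containing $R$. These statements are [BCSH, Theorems 2.2 and 2.4]; the second of those theorems is from [BH].

**Lemma 5.1.** *Let $q$ be a fixed self-adjoint noncommutative polynomial. Let $D_1,\dots,D_r$ be deterministic symmetric matrices, and let $g$ be a real function. Suppose their norms and the Lipschitz constant of $g$ are bounded uniformly in $n$. Then $q(g(\mathcal Q),D_1,\dots,D_r)$ and $q(g(\mathbf Q),D_1,\dots,D_r)$ have spectra at Hausdorff distance $o_{\mathbb P}(1)$, and their normalized traces differ by $o_{\mathbb P}(1)$. The same holds for $g(x)=x$.*

*Proof.* Truncate the entries of $X$ at $n^{-1/20}$ and standardize them. By the fifth moment bound, this changes $X$ by $o_{\mathbb P}(1)$ in norm. Since (5.2) bounds $\|X\|$, polynomial approximation along subsequences reduces the claim to a fixed polynomial $q$ in bounded deterministic matrices and $\left(\begin{smallmatrix}0&X\\X^{\mathrm T}&0\end{smallmatrix}\right)$. A large constant on the second block keeps its spectrum apart.

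By self-adjoint linearization [BMS, Section 3], there is a linear pencil $T_x$ of fixed size that is invertible exactly when $q-x$ is. For bounded arguments,
$$\|(q-x)^{-1}\|\le\|T_x^{-1}\|\le K\big(1+\|(q-x)^{-1}\|\big).$$
Apply (5.2) to $T_x$ for $x$ in a fixed fine net. We have $s=O(1)$, $v=O(n^{-1/2})$ and $R=O(n^{-1/20})$, and we take $t=\log^2n$. This proves the spectral statement.

The statement on traces is asymptotic freeness [AGZ, Theorem 5.4.5]. It applies along subsequences after truncating $\sqrt n\,x_{ij}$ at a large constant, which changes $X$ little in normalized Frobenius norm. ∎

## 6. Proof of Theorem 3.1

For large $|\zeta|$, the map $u\mapsto\zeta^{-1}g(\mathcal L_u)(1+du)$ is a contraction of a small ball in $\mathcal A$. So $u_\zeta=\sum_{r\ge1}u_r\zeta^{-r}$ exists and is unique. We shall prove that
$$\sum_{j=1}^pd(\sigma_j)u_r(\sigma_j)=\operatorname{Tr}\mathsf E\big(g(\mathbf Q)d(\Sigma)\big)^r,\qquad r\ge1. \tag{6.1}$$
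Then (3.2) holds with $\mu$ the law of $d(\Sigma)^{1/2}g(\mathbf Q)d(\Sigma)^{1/2}$ on the range of $P_J$. By faithfulness, $\operatorname{supp}\mu$ is the spectrum of this operator. Part (ii) follows from Lemma 5.1, after adding a large multiple of $1-P_J$.

**Step 1: a recursion for words.** Put $W=\mathbf X\mathbf X^*$ and $S=\Sigma W=\Sigma^{1/2}\mathbf Q\Sigma^{-1/2}$. We may replace $\mathbf Q$ by $S$ in (6.1).

For a word $Z$ in $\Sigma$ and $W$, the expectation $\mathsf EZ$ is a sum over noncrossing pairings of the letters $\mathbf X,\mathbf X^*$. By parity, each pair joins an $\mathbf X$ to an $\mathbf X^*$. It contributes $n^{-1}$ times the trace of the expression it encloses. Call a letter $\Sigma$ *outer* if no pair encloses it. Replacing each outer letter by a variable $a$ defines a polynomial $\mathcal EZ(a)$, with
$$\mathsf EZ=\mathcal EZ(\Sigma),\qquad\mathcal E(\Sigma Z)=\mathcal E(Z\Sigma)=a\,\mathcal EZ.$$
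We extend $\mathcal E$ linearly to formal combinations of words.

Now let $Z$ be a formal word in the two letters $\Sigma$ and $S$. In $WZ$, the first $\mathbf X^*$ is paired either with the first $\mathbf X$ or with the $\mathbf X$ inside some letter $S$. Hence
$$\mathcal E(WZ)(a)=\mathcal EZ(a)+\sum_{Z=Z_1SZ_2}\int b\,\mathcal EZ_1(b)\,\nu(db)\cdot\mathcal E(WZ_2)(a).$$
Taking a divided difference in $a$ amounts to selecting an outer letter, which splits the pairing into two pairings. The selected letter is either a letter $\Sigma$ of $Z$ or the first factor of some $S=\Sigma W$. Therefore
$$\frac{\mathcal EZ(a)-\mathcal EZ(b)}{a-b}=\sum_{Z=Z_1\Sigma Z_2}\mathcal EZ_1(b)\,\mathcal EZ_2(a)+\sum_{Z=Z_1SZ_2}\mathcal EZ_1(b)\,\mathcal E(WZ_2)(a).$$
Eliminating the sum over the letters $S$ gives
$$\mathcal E(SZ)(a)=(\mathcal L_0\mathcal EZ)(a)-\int ab\sum_{Z=Z_1\Sigma Z_2}\mathcal EZ_1(b)\,\mathcal EZ_2(a)\,\nu(db). \tag{6.2}$$

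**Step 2: polynomial $g$ and $d$.** Define the formal series
$$R=\sum_{r\ge0}\zeta^{-r-1}\big(g(S)d(\Sigma)\big)^rg(S),\qquad u=\mathcal ER.$$
For $j\ge0$, let
$$Z=S^j(1+d(\Sigma)R)=S^j\sum_{r\ge0}\zeta^{-r}\big(d(\Sigma)g(S)\big)^r.$$
Every letter $\Sigma$ of $Z$ lies in a factor $d(\Sigma)$. When we split at such a factor, the parts on its left sum to $Z$ and the parts on its right sum to $R$. The sum in (6.2) therefore equals
$$\mathcal EZ(b)\,\frac{d(a)-d(b)}{a-b}\,u(a).$$
Thus $\mathcal E(SZ)=\mathcal L_u\mathcal EZ$, and induction on $j$ gives $\mathcal EZ=\mathcal L_u^j(1+du)$.

Since $\zeta R=g(S)(1+d(\Sigma)R)$, the series $u$ solves (3.1). That equation determines the coefficients recursively, so $u$ is the expansion of $u_\zeta$. This proves (6.1) for polynomials.

**Step 3: approximation.** Expand $(z-\mathcal L_u)^{-1}$ around $u=0$ on a fixed contour surrounding $\mathbb G$. This shows inductively that $u_r$ depends continuously on $d\in\mathcal A$, and on $g$ in the uniform norm near $\mathbb G$. The same is true of the right side of (6.1), because $\operatorname{spec}\mathbf Q\subset\mathbb G$. Both $\mathbb D$ and $\mathbb G$ have connected complements, so the theorems of Mergelyan and Runge provide polynomial approximations. This completes the proof. ∎

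## 7. Proofs of Theorems 3.2 and 3.3

### 7.1. Open gaps

The main step is an inequality in the free model.

**Proposition 7.1.** *Let $0<w'<w''\le1/c_0$ be at distance at least $c_0$ from $\operatorname{spec}\Sigma$, with $F(w'),F(w'')\le1-c_0$. Let $P$ and $\mathbf P$ be the spectral projections of $\Sigma$ on $(w',w'')$ and of $\mathbf Q$ on $(\psi(w'),\psi(w''))$. Then $\|\mathbf P-P\|\le1-c$ for some $c=c(c_0,\tau)>0$.*

*Proof.* Let $\Gamma$ be the circle with diameter $[w',w'']$. As in Lemma 2.3, $F\le1-c_0$ on $\Gamma$. We use $L^2$ norms with respect to normalized arc length. Let $\Pi$ be the orthogonal projection onto negative Fourier modes. It fixes functions that are analytic outside $\Gamma$ and vanish at infinity, and it annihilates functions that are analytic inside.

**Step 1: a scalar factorization.** Let $x\in(\psi(w'),\psi(w''))\subset(0,\infty)$. By (2.1), $\psi(\Gamma)$ winds once around $x$. So $\psi-x$ has one more zero than it has poles inside $\Gamma$. Let $q_x$ be the rational function having exactly these zeros and poles, normalized by $q_x(w)\sim w$ at infinity. Define
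$$y_x(w)=-\frac{q_x(0)}{x\,q_x(w)},\qquad h_x(w)=\frac{1+x\,y_x(w)}w.$$
Both functions are analytic on and outside $\Gamma$, vanish at infinity, and depend continuously on $x$. The function
$$\frac\psi w\,y_x-h_x=\frac{(\psi-x)y_x-1}w$$
is analytic inside $\Gamma$.

The points $\psi(w')$ and $\psi(w'')$ lie outside $\operatorname{spec}\mathbf Q$. We may therefore substitute $\mathbf Q$ for $x$ on the range of $\mathbf P$. For $\xi$ in this range, put $h(w)=h_{\mathbf Q}(w)\xi$ and $y(w)=\mathbf Y^*y_{\mathbf Q}(w)\xi$. Then
$$\Pi h=h,\qquad\Pi y=y,\qquad wh=\xi+\mathbf Yy,\qquad\Pi\Big(\frac\psi w\,y-\mathbf Y^*h\Big)=0. \tag{7.1}$$

**Step 2: two contractions.** Let $M(w)=(w-\Sigma)^{-1}$, so that $\Pi(M\xi)=MP\xi$. By (5.1), $\psi/w=1+B^*MB$, and on $\Gamma$
$$\|CMB\|^2=\|B^*MC^*\|^2=F(w)\le1-c_0. \tag{7.2}$$
Put $\kappa=y-Ch$. Since $C^*C=\Sigma$, the third identity in (7.1) becomes
$$h=M(\xi+By+C^*\kappa). \tag{7.3}$$
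Applying $B^*$ gives $(\psi/w)y-\mathbf Y^*h=\kappa-B^*M(\xi+C^*\kappa)$. The last identity in (7.1) thus reads
$$\kappa=B^*MP\xi+\Pi(B^*MC^*\kappa).$$
By (7.2), $\|\kappa\|_{L^2}\le K\|P\xi\|$, where $K$ denotes constants depending only on $c_0$ and $\tau$.

Applying $\Pi C$ to (7.3) gives
$$y=\kappa+CMP\xi+\Pi(CMC^*\kappa)+\Pi(CMBy).$$
By (7.2) again, $\|y\|_{L^2}\le K\|P\xi\|$. Finally, applying $1-\Pi$ to (7.3) gives
$$M(1-P)\xi=-(1-\Pi)M(By+C^*\kappa).$$
Hence $\|(1-P)\xi\|\le K\|P\xi\|$, which means that $\mathbf PP\mathbf P\ge c\mathbf P$.

**Step 3: equality of traces.** The partial isometry in the polar decomposition of $P\mathbf P$ has initial projection $\mathbf P$ and final projection at most $P$. Lemma 2.1(d) gives $\operatorname{Tr}\mathsf E\mathbf P=\operatorname{Tr}P$. By faithfulness, the final projection is $P$. Therefore $P\mathbf PP\ge cP$ as well, and $\|\mathbf P-P\|^2\le1-c$. ∎

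As a by-product we recover exact separation [BS] in the form needed below. Suppose $c_0\le w\le1/c_0$, $\operatorname{dist}(w,\operatorname{spec}\Sigma)\ge c_0$ and $F(w)\le1-c_0$. Then with high probability
$$\#\{i:\lambda_i>\psi(w)\}=\#\{i:\sigma_i>w\}. \tag{7.4}$$
Indeed, $\psi'=1-F$ is bounded below near $w$, so $\psi(w)$ stays away from $\operatorname{spec}\mathbf Q$. Apply Proposition 7.1 with $w'=w$ and $w''$ large, and then Lemma 5.1. The two spectral projections are at distance less than one, so they have equal rank.

*Proof of Theorems 3.2 and 3.3(i).* At an end $e$, start from the minimizer of $F$ and move a distance $t<\tau/2$ toward the farther of $\sigma_e,\sigma_{e+1}$. This multiplies $F$ by at most $(1-2t/\tau)^{-2}$. So there is an interval of length $c(\tau)$, at distance $c(\tau)$ from $\operatorname{spec}\Sigma$, on which $F\le1-\tau/2$.

Use these intervals as the spaces between admissible discs, and take $w_1=-w_{2q}$ large. The intervals $\mathbb G_s\cap\mathbb R$ are then uniformly separated. We can take $g$ uniformly Lipschitz and locally constant on a fixed neighborhood of them. By Lemma 5.1 and (7.4), $g(\mathcal Q)=\widehat P_J$ with high probability. Theorem 3.2 now follows from Theorem 3.1 with a smaller $\tau$.

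For Theorem 3.3(i), apply Proposition 7.1 to the disc of $J$, or to the disc of its complement if $p\in J$. ∎

### 7.2. Closed gaps

We prove Theorem 3.3(ii) along subsequences. We may assume that $\nu$ converges weakly and that $\sigma_e\to s_+$, $\sigma_{e+1}\to s_-$ and $e/n\to\alpha<1$. In this subsection $\nu,\gamma,\psi,F,\rho$ and $w(\cdot)$ refer to the limit. The hypothesis gives $F\ge1$ on $(s_-,s_+)$.

**Lemma 7.2.** *Along a further subsequence, $\lambda_e$ and $\lambda_{e+1}$ converge in probability to the same constant $E>0$, and $F(w(E))=1$.*

*Proof.* By Gaussian concentration, we may assume that they converge to constants $E'\ge E''$. Interlacing and $e\le(1-\tau)n$ give $E''>0$. Let $y\in[E'',E']$. Then $\rho((y,\infty))=\alpha$.

Suppose that $F(w_0)<1$, where $w_0=w(y)$. By Lemma 2.1, $w_0$ is real and positive, and $\nu((w_0,\infty))=\alpha$. Also $w_0\notin(s_-,s_+)$.

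Suppose first that $w_0\ge s_+$. Then $\nu((s_-,w_0])=0$, and $F$ is continuous on $(s_-,w_0]$. Hence $F<1$ on some interval $[w',w'']\subset(s_+,w_0)$. Raise the $o(n)$ population eigenvalues in this interval to $w''$. This preserves the limit $\nu$ and can only increase the $\lambda_i$. Apply (7.4) at the midpoint $w$. Fewer than $e$ population eigenvalues exceed $w$, so $E'\le\psi(w)<\psi(w_0)=y$. This is a contradiction.

If $w_0\le s_-$, lowering eigenvalues in the same way gives the contradiction $E''>y$. So $F(w(y))=1$ throughout $[E'',E']$. If $E''<E'$, this interval would be a gap of $\rho$, contrary to Lemma 2.1(b). ∎

Write $\mathcal Q=U\Lambda U^{\mathrm T}$ and $\Theta=U^{\mathrm T}\Sigma^{-1}U$. Relative to Lebesgue and Haar measure, the nonzero eigenvalues and $U$ have joint density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(|n-p|-1)/2}\exp\Big(-\frac n2\lambda_i\Theta_{ii}\Big). \tag{7.5}$$
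For $p>n$ see [Uh]. The next lemma is a uniform version of a formula that [LP] gives on average.

**Lemma 7.3.** *Let $\vartheta(y)=2\operatorname{Re}(1/w(y))+(\gamma-1)/y$. For every compact $I_0\subset(0,\infty)$, we have $\max_{\lambda_i\in I_0}|\Theta_{ii}-\vartheta(\lambda_i)|\to0$ in probability.*

*Proof.* Label the nonzero eigenvalues in random order. Given $U$ and the other eigenvalues, $\lambda_i$ has density proportional to $e^{nV_i}$, where
$$V_i(y)=\frac1n\sum_{j\ne i}\log|y-\lambda_j|+\frac{|n-p|-1}{2n}\log y-\frac{y\,\Theta_{ii}}2.$$
With probability $1-O(1/n)$, this density is at least $n^{-2}$ at $\lambda_i$, for all $i$ with $\lambda_i\in I_0$. By Jensen's inequality, $V_i(\lambda_i)$ is then at least the average of $V_i$ over any fixed compact interval in $(0,\infty)$, up to $o(1)$.

Take a sequence of such realizations with bounded spectra whose empirical laws converge to the deterministic limit. Take indices with $\lambda_i\to y_0$ and $\Theta_{ii}\to t$. The averages of $V_i$ converge to those of
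$$V(y)=\int\log|y-x|\,\rho(dx)+\frac{\gamma-1}2\log y-\frac{ty}2.$$
Upper semicontinuity gives $\limsup V_i(\lambda_i)\le V(y_0)$. By Lemma 2.1(a), $V$ is $C^1$, with $V'=(\vartheta-t)/2$. Thus $y_0$ maximizes $V$, and $t=\vartheta(y_0)$. ∎

**Lemma 7.4.** *Let $k(y)=|y-E|\,|\vartheta(y)-\vartheta(E)|$. Then $\inf\int\omega^2k\,d\rho=0$, where $\omega\ge0$ ranges over continuous functions with compact support in $(0,\infty)$ and $\int\omega\,d\rho=1$.*

*Proof.* It suffices to show that $\int d\rho/k$ diverges near $E$. We can then take $\omega$ proportional to a cutoff times $1/(k+\eta)$, and let $\eta\to0$.

By (2.1), $|y-E|\le2|w(y)-w(E)|$. Hence $k(y)\le K|y-E|\,|w(y)-w(E)|$ near $E$. So we need to show that, for small $\varepsilon>0$,
$$\int_{|y-E|<\varepsilon}\frac{\operatorname{Im}w(y)}{|w(y)-w(E)|}\,\frac{dy}{|y-E|}=\infty. \tag{7.6}$$
This is clear if $w(E)\notin\mathbb R$.

Otherwise, put $\phi(z)=(z-E)/(w(z)-w(E))$. By (2.1), $|\phi-1|\le1$ on $\mathbb C^+$, so $|\arg\phi|\le\pi/2$. The weak convergence used in Lemma 2.1(c) gives $\phi(E+\mathrm i\eta)\to1-F(w(E))=0$. On the other hand, the Herglotz representation of $\log\phi$ gives, uniformly in $\eta\le1$,
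$$\big|\log|\phi(E+\mathrm i\eta)|\big|\le K+\frac1\pi\int_{|y-E|<\varepsilon}\frac{|\arg\phi(y)|}{|y-E|}\,dy.$$
The integral must therefore diverge. Since
$$|\arg\phi(y)|\le\frac\pi2|\sin\arg\phi(y)|=\frac\pi2\,\frac{\operatorname{Im}w(y)}{|w(y)-w(E)|},$$
we obtain (7.6). ∎

*Proof of Theorem 3.3(ii).* Work in the sample eigenbasis. Let $V$ and $\widehat V$ be orthonormal frames of the population and sample subspaces, so that $\widehat V$ consists of coordinate vectors. Put
$$T=V(\widehat V^{\mathrm T}V)^{-1}\widehat V^{\mathrm T},\qquad\|T\|=1/\cos\theta_{\max}.$$
Fix $\varepsilon>0$. Let $\chi\in[0,1]$ be a Lipschitz function of $\cos\theta_{\max}$ that vanishes on $[0,\varepsilon/2]$ and equals one on $[\varepsilon,1]$.

Let $i$ be the element of $\{e,e+1\}$ that lies in $J$. For $j\notin J$, let $\partial_j$ be the derivative along $U^{\mathrm T}\mapsto e^{tA}U^{\mathrm T}$, where $A$ has entries $A_{ji}=1$, $A_{ij}=-1$ and is otherwise zero. Then $\partial_j\Theta=[A,\Theta]$ and $\partial_jT=(1-T)AT$. Since $T_{ii}=1$ and $T_{jj}=0$,
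$$\partial_jT_{ji}=1+T_{ji}^2,\qquad\partial_j\Theta_{ji}=\Theta_{ii}-\Theta_{jj}.$$
The logarithmic derivative of (7.5) is $n(\lambda_i-\lambda_j)\Theta_{ij}$.

Fix $\omega$ as in Lemma 7.4, and write $\omega_j=\omega(\lambda_j)$. Integration by parts in $U$ gives
$$\mathbb E\sum_{j\notin J}\omega_j\Big[\chi(1+T_{ji}^2)+T_{ji}\,\partial_j\chi+n(\lambda_i-\lambda_j)\Theta_{ij}\,\chi T_{ji}\Big]=0.$$
The sum $\sum_j\omega_jT_{ji}\partial_j\chi$ is $O(1)$. Indeed, it is a derivative along a rotation whose generator has norm at most $\|\omega\|_\infty\|T\|$, and $\|T\|\le2/\varepsilon$ on the support of $\chi$. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\frac\chi n\sum_{j\notin J}\omega_j\Big]\le\frac2\varepsilon\Big(\mathbb E\sum_{j\notin J}\omega_j^2(\lambda_i-\lambda_j)^2\Theta_{ij}^2\Big)^{1/2}+O(n^{-1}).$$
A second integration by parts turns the last expectation into
$$\frac1n\,\mathbb E\sum_{j\notin J}\omega_j^2(\lambda_i-\lambda_j)(\Theta_{jj}-\Theta_{ii}).$$
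By Lemmas 7.2 and 7.3, this is at most $\int\omega^2k\,d\rho+o(1)$.

The complement of $J$ has the same largest angle, and the same argument applies to it. Adding the two bounds gives
$$\limsup_n\mathbb E\chi\le\frac4\varepsilon\Big(\int\omega^2k\,d\rho\Big)^{1/2}.$$
Lemma 7.4 now shows that $\mathbb P(\cos\theta_{\max}\ge\varepsilon)\to0$. ∎

## 8. Proof of Theorem 3.4

Throughout this section $i\le k<j$. Define
$$s_{ij}=\frac1{n\beta(\lambda_i-\lambda_j)},\qquad\Delta(z)=\frac1{n\beta}\Big(\sum_i\frac1{\lambda_i-z}+\sum_j\frac1{z-\lambda_j}\Big).$$

### 8.1. A solvable variance profile

**Lemma 8.1.** *Let $\mathbf Z$ be a $(p-k)\times k$ matrix of free semicirculars with variances $s_{ij}$. Then $\|\mathbf Z\|^2=\min_{(\lambda_{k+1},\lambda_k)}\Delta$. For $r\ge1$ and $z_0\in(\lambda_{k+1},\lambda_k)$,*
$$\frac1n\operatorname{Tr}\mathsf E(\mathbf Z^*\mathbf Z)^r=\frac\beta{2\pi(r+1)}\int_{\mathbb R}\Delta(z_0+\mathrm iy)^{r+1}\,dy.$$

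*Proof.* The Dyson equation of $\mathbf T=\left(\begin{smallmatrix}t&-\mathbf Z^*\\-\mathbf Z&1\end{smallmatrix}\right)$, for a diagonal matrix $G=\operatorname{diag}(a,b)$, is
$$a_i^{-1}+\sum_js_{ij}b_j=t,\qquad b_j^{-1}+\sum_is_{ij}a_i=1. \tag{8.1}$$
If $t>\|\mathbf Z\|^2$, then $\mathsf E\mathbf T^{-1}$ is diagonal by sign symmetry, and it gives a positive solution. Conversely, take a positive solution, and write $\mathbf T=\operatorname{diag}(t,1)-N-N^*$, where $N$ contains the creation operators. Then $\mathbf T=(G^{-1}-N)^*G(G^{-1}-N)\ge0$, so $t\ge\|\mathbf Z\|^2$. This is Lehner's argument [Le].

Define
$$A_-(z)=t-\frac1{n\beta}\sum_j\frac{b_j}{z-\lambda_j},\qquad A_+(z)=1-\frac1{n\beta}\sum_i\frac{a_i}{\lambda_i-z}.$$
The system (8.1) says that $a_iA_-(\lambda_i)=b_jA_+(\lambda_j)=1$. Comparing residues and values at infinity gives
$$A_-A_+=t-\Delta. \tag{8.2}$$
For a positive solution, $A_-(\lambda_k)>0$, while $A_-\to-\infty$ as $z\downarrow\lambda_{k+1}$. So $A_-$ vanishes in the gap, and $t\ge\min\Delta$.

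Conversely, let $t>\min\Delta$. Then $t-\Delta$ has two zeros in the gap and one between any other two consecutive poles. These are all its zeros. Assign to $A_-$ each lower pole together with the zero to its right, and to $A_+$ each upper pole together with the zero to its left. Normalize them to equal $t$ and $1$ at infinity. By interlacing, their partial fraction expansions have $a_i,b_j>0$, where we divide residues equally among repeated eigenvalues. Then (8.2) implies (8.1). This proves the formula for the norm.

For large $t$, take the solution $G=\mathsf E\mathbf T^{-1}$. Then $\log A_+$ is analytic to the left of the line $\operatorname{Re}z=z_0$, and $\log(A_-/t)$ is analytic to its right. Closing the contours by semicircles gives
$$\mathrm{p.v.}\!\int_{\mathbb R}\log\Big(1-\frac{\Delta(z_0+\mathrm iy)}t\Big)dy=-\frac\pi{n\beta}\Big(\sum_ia_i+\frac1t\sum_jb_j\Big).$$
The last bracket equals $\operatorname{Tr}\mathsf E(t-\mathbf Z^*\mathbf Z)^{-1}+\operatorname{Tr}\mathsf E(t-\mathbf Z\mathbf Z^*)^{-1}$. Comparing coefficients of $t^{-r-1}$ completes the proof. ∎

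### 8.2. The deterministic equivalent of $\Delta$

Let $z\in(E_-,E_+)$. Take a circle as in Proposition 7.1 around $\sigma_+$ that excludes $w(z)$, and map it by $x=-1/w$. The image of the new circle under $f$ surrounds the upper bulk component but not $z$. By the argument principle, the new circle encloses exactly one zero of $f-z$, namely $x_+$. Therefore
$$\int_{y>z}\frac{\rho(dy)}{y-z}=-\frac1{2\pi\mathrm i}\oint\frac{xf'(x)}{f(x)-z}\,dx=-x_+-\sigma_+^{-1}.$$
Vieta's formula gives $x_-+m+x_+=-\sigma_+^{-1}-\sigma_-^{-1}+(\gamma-1)/z$. It follows that
$$\int_{y<z}\frac{\rho(dy)}{z-y}+\frac{\gamma-1}z=x_-+\sigma_-^{-1}.$$
The sum of these two expressions is $\beta(1-L(z))$, which also extends $L$ to the strip.

By Lemma 5.1 and (7.4), $\lambda_k-E_+$ and $\lambda_{k+1}-E_-$ tend to zero in probability. So does $\Delta-(1-L)$, uniformly at any fixed distance from the boundary of the strip.

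Both $\Delta$ and $1-L$ are nonnegative and convex on their gaps, and bounded at $z_0$. Their infima therefore change by $O(\varepsilon)$ when $\varepsilon$-neighborhoods of the endpoints are removed. Hence
$$\min\Delta=1-\sup L+o_{\mathbb P}(1). \tag{8.3}$$
Both functions are $O(1/|y|)$ on the line $z_0+\mathrm iy$, so the integrals in Lemma 8.1 and (3.6) differ by $o_{\mathbb P}(1)$. Finally, $\sup L\ge c(\tau)>0$, because every chord spans the increasing branch of $f$.

### 8.3. The sines given the sample eigenvalues

By Theorem 3.2 and Lemma 5.1, the deterministic equivalents of the left sides of (3.4)–(3.6) do not depend on the law of the entries. Since (8.3) holds for every such law, we may assume that $X$ is Gaussian.

In the sample eigenbasis, the population subspace almost surely has a unique orthonormal frame
$$\begin{pmatrix}(1-Z^{\mathrm T}Z)^{1/2}\\Z\end{pmatrix},\qquad\|Z\|<1.$$
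The eigenvalues of $Z^{\mathrm T}Z$ are the $\sin^2\theta_i$. For a uniformly distributed subspace, $Z$ is bi-orthogonally invariant and has the singular values of a $(p-k)\times k$ corner of a Haar orthogonal matrix. Its density is thus proportional to $\det(1-Z^{\mathrm T}Z)^{-1/2}$ [Ea, Chapter 7].

Since $\Sigma^{-1}=\sigma_-^{-1}-\beta P_J$, formula (7.5) shows that, given $\Lambda$, the density of $Z$ is proportional to
$$\exp\Big(-\sum_{i,j}\frac{Z_{ji}^2}{2s_{ij}}\Big)\det(1-Z^{\mathrm T}Z)^{-1/2}\,\mathbf 1(\|Z\|<1). \tag{8.4}$$
Let $\mathbb P_0$ be the Gaussian law defined by the first factor. With high probability $\Lambda$ satisfies $s_{ij}=O(1/n)$. Under $\mathbb P_0$, (5.2) then gives $\|Z\|=\|\mathbf Z\|+o_{\mathbb P}(1)$. Wick's formula and Gaussian concentration give the same for the normalized moments.

It remains to remove the other two factors in (8.4). By Theorems 3.2 and 3.3(i), and by Lemma 8.1 and (8.3), there is a $c>0$ such that $\Omega=\{\|Z\|\le1-c\}$ has high probability under both laws.

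On $\Omega$, the determinant factor equals $e^\Psi$, where $\Psi$ is the sum of a fixed Lipschitz function over the singular values of $Z$. The function $\Psi$ is $O(\sqrt n)$-Lipschitz in Frobenius norm. So $\Psi-\mathbb E_0\Psi$ is subgaussian under $\mathbb P_0$, with a constant independent of $n$. For every event $\Xi$,
$$\mathbb P(\Xi\cap\Omega\mid\Lambda)\le\frac{\mathbb E_0[e^\Psi\mathbf 1_\Xi]}{\mathbb E_0[e^\Psi\mathbf 1_\Omega]}\le K\,\mathbb P_0(\Xi)^{1/2}.$$
Convergence in probability therefore transfers from $\mathbb P_0$ to the true law. Lemma 8.1 and Section 8.2 now give (3.4)–(3.6). ∎
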